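\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Infinite-server queues in interactive environments]{The Threshold for Exponential Convergence of Infinite-Server Queues with Interactive Diffusive Arrival Rates}
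\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the M/M/$\infty$ queue in the interactive random environment of Pang, Sarantsev and Suhov. The arrival rate is a reflected Brownian motion, a reflected Ornstein--Uhlenbeck process, or another reflected diffusion on the half-line with constant variance and nonincreasing Lipschitz drift, subject to a stability condition. The stationary distribution does not depend on the variability coefficients $\beta_n$, which set the speed of the environment at queue length $n$. We ask how large these coefficients must be for convergence to be exponential. The answer is the same for all these environments: for some $K$ and all large $m$, the interval $[m,m+K\sqrt m]$ must contain an $n$ with $\beta_n\ge e^m$. This condition is necessary and sufficient.

Below the threshold, the queue traps its own environment. For arbitrary coefficients we bound the total variation distance from both sides through an explicit escape rate. For a reflected Brownian motion with stationary density $\theta e^{-\theta z}$, $\theta>1$, and $\beta_n=b^n$, we find the exact polynomial order for every $b<e$. When $\beta_n\equiv1$, the distance is asymptotic, in normalized units, to $(e\,t\log t)^{1-\theta}/\Gamma(\theta)$, although each component on its own converges exponentially.
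\end{abstract}

\maketitle

\section{Introduction}

A queue in an interactive random environment acts on the process that drives its parameters. Pang, Sarantsev and Suhov \cite{PSS} developed a form of this feedback under which the stationary distribution remains explicit. Their first diffusive example is an M/M/$\infty$ queue $N$ whose arrival rate $Z$ is a reflected diffusion on the half-line. With unit service rate, the joint process $X=(N,Z)$ has the generator
\begin{equation}\label{eq:gen}
\mathcal Lf(n,z)=\mathcal M_zf(n,z)+\frac{\beta_n}{r_n(z)}\,\mathcal Af(n,z),\qquad r_n(z)=\frac{z^n}{n!}.
\end{equation}
Here $\mathcal M_z$ generates the queue with birth rate $z$ and death rate $n$, and $\mathcal A=\partial_z^2-U'(z)\partial_z$ generates a diffusion reflected at $0$. The positive numbers $\beta_n$ are the {\it variability coefficients}. The stationary distribution is
\begin{equation}\label{eq:pi}
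\pi(\{n\},dz)=\Xi^{-1}r_n(z)e^{-U(z)}dz,\qquad \Xi=\int_0^\infty e^{z-U(z)}dz .
\end{equation}

The coefficients $\beta_n$ leave no trace in \eqref{eq:pi}, as noted in \cite[Remark 3.2]{PSS}. {\it How large must they be for the system to approach $\pi$ exponentially fast, and what happens when they are smaller?}

One might guess that they do not matter. Every frozen queue $\mathcal M_z$ has spectral gap $1$, and the diffusions considered here are exponentially ergodic. In \cite[Remark 5.2]{PSS} it is suggested that a joint process should converge at the slower of the rates of its two components. For \eqref{eq:gen} this turns out to be false unless the $\beta_n$ are very large.

Let $d_x(t)=\|P^t(x,\cdot)-\pi\|_{\rm TV}$, where $P^t$ is the transition kernel of $X$. We assume that $U'$ is nondecreasing, Lipschitz, and eventually greater than $1$. This covers Examples 3.1 and 3.4 of \cite{PSS}. We prove the following.

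\begin{itemize}
\item[(a)] Convergence is exponential if and only if there is a constant $K$ such that
\begin{equation}\label{eq:crit}
\max\{\beta_n:\ m\le n\le m+K\sqrt m\}\ \ge\ e^m\quad\text{for all large }m\in\NN
\end{equation}
(Theorem \ref{thm:exp}). No regularity of the sequence is assumed, and the condition does not involve $U$. For $\beta_n=b^n$ it reads $b\ge e$.

\item[(b)] Let $U(z)=\theta z$ with $\theta>1$, so that $\mathcal A$ generates a reflected Brownian motion (RBM). Let $\beta_n=b^n$ and $\delta(b)=1-(e/b)\log b$. For every initial state $x$, as $t\to\infty$,
\[
\begin{array}{ll}
d_x(t)\sim\Gamma(\theta)^{-1}\big[t/(1-b)\big]^{1-\theta}, & 0<b<1,\\[3pt]
d_x(t)\sim\Gamma(\theta)^{-1}\big[e\,t\log t\big]^{1-\theta}, & b=1,\\[3pt]
d_x(t)\asymp\big[t(\log t)^{(\log b)/2}\big]^{(1-\theta)/\delta(b)},\qquad & 1<b<e
\end{array}
\]
(Theorems \ref{thm:geom} and \ref{thm:exact}). The first two lines are cases of a formula valid whenever the partial sums of $(\beta_n)$ are regularly varying.

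\item[(c)] For every sequence $(\beta_n)$, the distance $d_x(t)$ is bounded above and below in terms of one explicit function, the {\it escape rate} (Theorem \ref{thm:general}).
\end{itemize}

The intuition is as follows. When $Z=z$ is large, the queue length is close to $z$. There $r_n(z)$ is roughly $e^z$, so the environment is almost frozen unless $\beta_n$ is equally large. It can then move only during rare excursions of the queue. At level $n$, the probability $e^{-z}r_n(z)$ times the speed $\beta_n/r_n(z)$ equals $e^{-z}\beta_n$. Thus for $\beta_n\equiv1$ an unlikely level contributes as much as a typical one, provided that it is visited before the environment has moved away. This holds for the levels up to about $ez$. The relevant values of $z$ at time $t$ are about $\log t$, which explains the factor $e\log t$.

\subsection{Literature review}
The construction \eqref{eq:gen} extends the one for M/M/1 queues in \cite{PSBS}; see \cite{GPSY} for an earlier model of this kind. The closest results to ours are the upper bounds on convergence rates obtained by coupling in \cite{PSBS} and in \cite[Theorems 4.1, 4.2, 5.1]{PSS}. They require a coupling time for the environment whose tail is bounded uniformly over initial states, and bounds on the rates that are uniform in $z$. Neither requirement holds for \eqref{eq:gen}, so there is no conflict with those theorems. Otten, Krenzler, Daduna and Kruse \cite{OKDK} give Lyapunov criteria for exponential ergodicity of single-server queues with a different type of interaction. Infinite-server queues in an autonomous environment are studied, for instance, in \cite{HLM}. We know of no earlier convergence rate for \eqref{eq:gen} on the half-line.

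Slow convergence caused by a state-dependent clock is familiar from trap models \cite{Bou} and from the particle system of Li and Young \cite{LY}. General lower bounds based on Lyapunov functions are developed in \cite{BM}. Our general tools are standard. We use weak Poincar\'e inequalities \cite{RW}, integrated with a varying parameter as in \cite{ALPW}, together with decomposition of the state space \cite{JSTV} and a discrete Hardy inequality \cite{Mic}. Lemma \ref{lem:hit} adapts the classical first-passage decomposition for reversible chains; cf.\ \cite[Chapter 3]{AF}. The contribution of this article is the identification of the escape rate, and the criterion and asymptotics that follow from it.

\subsection{Organization of the article}
\textsc{Section} \ref{sec:model} defines the model and the escape rate and proves the general bounds. \textsc{Section} \ref{sec:exp} establishes the criterion \eqref{eq:crit}. \textsc{Section} \ref{sec:poly} treats rates below the threshold. \textsc{Appendix} A proves two lemmas on the Dirichlet form, and \textsc{Appendix} B proves the estimates for the frozen queue.

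\subsection{Notation}
Put $\NN=\{0,1,\dots\}$, $\RR_+=[0,\infty)$ and $\cX=\NN\times\RR_+$. The total variation distance is $\sup_A|P(A)-Q(A)|$. For $f:\cX\to\RR$ we write $f_n=f(n,\cdot)$ and $\pi(f)=\int f\,d\pi$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set
\[
\beta(I)=\sum_{n\in I}\beta_n,\qquad B(v)=\sum_{0\le n\le v}\beta_n,\qquad p_n(z)=e^{-z}r_n(z).
\]
Positive constants $c,C$ may change from line to line and may depend on $U$, $(\beta_n)$ and the initial state $x$. The relation $f\asymp g$ means $cg\le f\le Cg$, and $f\sim g$ means $f/g\to1$.

\section{Diffusive Arrival Rate}\label{sec:model}

\subsection{Model construction}

\begin{assumption}\label{as}
The coefficients $\beta_n$ are positive. The function $U$ belongs to $C^1(\RR_+)$, its derivative is nondecreasing and Lipschitz, and $\lim_{z\to\infty}U'(z)\in(1,\infty]$.
\end{assumption}

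For convex $U$, the last condition is equivalent to $\Xi<\infty$. The normalization in \eqref{eq:gen} is a choice of units. For example, take service rate $\mu$ and an RBM arrival rate with drift $-c_0$ and variance $\sigma^2$. Dividing all rates by $\mu$ gives \eqref{eq:gen} with $U(z)=\theta z$, $\theta=2c_0\mu/\sigma^2$, and with each $\beta_n$ multiplied by $\sigma^2/(2\mu^3)$.

Let $\omega(dz)=\Xi^{-1}e^{z-U(z)}dz$, so that $\pi(\{n\},dz)=p_n(z)\omega(dz)$. For $g:\NN\to\RR$, $f:\cX\to\RR$ and an interval $J\subset\RR_+$, put
\[
D_z(g)=\sum_nzp_n(z)\big(g(n+1)-g(n)\big)^2,\qquad
\cE_J(f)=\int_J\Big[D_z(f(\cdot,z))+e^{-z}\sum_n\beta_nf_n'(z)^2\Big]\omega(dz).
\]
Integration by parts shows that $\cE=\cE_{\RR_+}$ is the quadratic form of $-\mathcal L$ in $L^2(\pi)$. Its domain $\cF$ consists of all $f\in L^2(\pi)$ such that each $f_n$ is locally absolutely continuous on $\RR_+$ and $\cE(f)<\infty$. The coefficients in \eqref{eq:gen} are unbounded and singular at $z=0$, so we record the following fact. It is proved in Appendix A.

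\begin{lemma}\label{lem:form}
The form $(\cE,\cF)$ is a regular Dirichlet form, and $f(x)^2\le C_x(\cE(f)+\|f\|^2)$ for every $x\in\cX$. The associated process $X=(N,Z)$ is defined from every initial state, is non-explosive, and is reversible with respect to $\pi$. While $N=n$, the component $Z$ is the reflected diffusion with generator $\beta_nr_n^{-1}\mathcal A$, and $N$ jumps up at rate $Z$ and down at rate $n$.
\end{lemma}

We divide the half-line into cells $J_j=[z_j,z_{j+1})$, $j\ge0$, where
\[
\omega([z_j,\infty))=e^{-j}.
\]
For the RBM, $z_j=j/(\theta-1)$. In general, for all large $j$,
\begin{equation}\label{eq:cells}
|J_{j-1}|\asymp|J_j|\asymp1/U'(z_j)\le1,\quad\text{and the density of $\omega$ varies by a factor at most $e$ on $J_j$.}
\end{equation}
To see this, let $V(z)=U(z)-z$. For large $z$ we have $V'(z)\ge c$ and $V'(z)\asymp U'(z)$, and for $u\ge0$,
\[
V'(z)u\le V(z+u)-V(z)\le V'(z)u+Cu^2 .
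\]
Hence the hazard rate $e^{-V(z)}/\int_z^\infty e^{-V}$ lies between $V'(z)$ and $CV'(z)$. Its integral over $J_j$ is $1$, so $c\le\int_{J_j}V'\le1$. Since $V'$ is Lipschitz, \eqref{eq:cells} follows.

\subsection{The escape rate}
For $z>0$ define
\[
H_n(z)=p_n(z)\big(|n-z|+\sqrt z\big),\qquad Q(z)=1+U'(z)^2,
\]
and define the {\it escape rate} by
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\max_I\ \min\Big\{\min_{n\in I}H_n(z),\ Q(z)e^{-z}\beta(I)\Big\}.
\end{equation}
Here $I$ runs over the finite nonempty subsets of $\NN$. The maximum is attained because $H_n(z)\to0$ as $n\to\infty$. Informally, $H_n(z)$ is the rate at which the frozen queue makes excursions to level $n$. The second entry of the minimum is the rate at which the levels in $I$ carry the environment across a cell.

The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:poisson}
Fix $K,L>0$. The following hold for all sufficiently large $z$.
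\begin{itemize}
\item[(i)] $H_n(z)\le C\min\{1,z/(n-z)^2\}$ for all $n$, and $H_n(z)\ge c_K>0$ for $|n-z|\le K\sqrt z$. For integers $n>\ell\ge z$ we have $H_n(z)\le zp_\ell(z)$. Also $\sup_{n\ge3z}H_n(z)=o(e^{-z})$.
\item[(ii)] $p_n(z')\asymp p_n(z)$ and $H_n(z')\asymp H_n(z)$, uniformly in $n\le3z$ and $|z'-z|\le L$.
\item[(iii)] If $g$ is square-summable with respect to $(p_n(z))$ and has mean $\bar g$, then
\[
\sum_np_n(z)(g(n)-\bar g)^2\le D_z(g),\qquad (g(k)-\bar g)^2\le\frac{CD_z(g)}{H_k(z)},\quad k\in\NN .
\]
The first inequality holds for every $z>0$.
\item[(iv)] There is a constant $h_0>0$ such that for each $h\in(0,h_0]$ some function $g:\NN\to[0,1]$ satisfies $D_z(g)\le4eh$, equals $1$ when $|n-z|\le2\sqrt z$, and vanishes when $H_n(z)<h$.
\end{itemize}
\end{lemma}

The choice $I=\{0\}$ and part (i) give, for large $z$,
\begin{equation}\label{eq:range}
ce^{-z}\le\Lambda(z)\le C,\qquad \{n:H_n(z)\ge\Lambda(z)\}\subset[0,3z).
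\end{equation}
By part (ii), a set that is optimal at $z$ can be used at a nearby point. Therefore
\begin{equation}\label{eq:slow}
\Lambda(z')\asymp\Lambda(z)\quad\text{for $|z'-z|\le1$ and large $z$.}
\end{equation}
For a finite set $I$ and $f\in\cF$, let $f_I=\beta(I)^{-1}\sum_{n\in I}\beta_nf_n$. Parts (i) and (iii) and Jensen's inequality give, for almost all large $z$,
\begin{equation}\label{eq:avg}
\sum_np_n(z)\big(f_n(z)-f_I(z)\big)^2\le\frac{CD_z(f(\cdot,z))}{\min_{n\in I}H_n(z)},\qquad
f_I'(z)^2\le\frac1{\beta(I)}\sum_n\beta_nf_n'(z)^2 .
\end{equation}

\subsection{Main result for arbitrary coefficients}
The depth of the deepest trap among the first $k$ cells is
\[
T_k=\max_{1\le j\le k}\frac1{\Lambda(z_j)},\qquad k\ge1 .
\]

\begin{theorem}\label{thm:general}
Under Assumption \ref{as}, for every $x\in\cX$ there are constants $c,C>0$ such that for all $k\ge1$,
\[
d_x(t)\ge ce^{-k}\quad\text{if }t\le cT_k,\qquad\qquad
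d_x(t)\le e^{-k}\quad\text{if }t\ge C(T_1+\dots+T_k).
\]
\end{theorem}

\begin{remark}
The two times differ by a factor of order at most $k$. They have the same order when $T_k$ grows geometrically, and equivalent logarithms when $T_k$ grows faster than every power of $k$. When $T_k$ grows only polynomially, the theorem does not determine the rate exactly. \hfill$\Box$
\end{remark}

The proof uses two lemmas. Fix $x$ and put
\[
\tau=\inf\{t>0:X(t)=x\},\qquad u_t(\cdot)=\PP_\cdot(\tau>t),\qquad S(t)=\pi(u_t).
\]
The process killed at $\tau$ has a symmetric semigroup $P_*^t$, whose Dirichlet form is $\cE$ restricted to $\cF_x=\{f\in\cF:f(x)=0\}$ \cite[Theorem 4.4.2]{FOT}. Since $u_t=P_*^t1$, the spectral theorem gives $u_t\in\cF_x$ for $t>0$, and
\begin{equation}\label{eq:killed}
S(2t)=\|u_t\|^2,\qquad \cE(u_t)\le\frac{S(t)}t,\qquad
\langle\partial_tu_t,\phi\rangle=-\cE(u_t,\phi),\quad\phi\in\cF_x .
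\end{equation}

\begin{lemma}\label{lem:hit}
There is a function $\epsilon(s)$, tending to $0$ as $s\to\infty$, such that for all $t,s>0$ and all measurable $\phi:\cX\to[0,1]$,
\[
\langle\phi,u_{t+s}\rangle-\epsilon(s)\pi(\phi)\le d_x(t)\le S(t).
\]
\end{lemma}

This lemma is proved in Appendix A. The second one shows that $\Lambda$ controls the form from both sides. We prove it after the theorem.

\begin{lemma}\label{lem:key}
{\rm(i)} For all $f\in\cF_x$ and $k\ge1$,
\[
\int_{\{z<z_{k+1}\}}f^2\,d\pi\le CT_k\,\cE(f).
\]
{\rm(ii)} For each large $j$ with $\Lambda(z_j)\le h_0/2$ there is $\phi_j\in\cF$, with values in $[0,1]$ and vanishing outside $\NN\times J_j$, such that
\[
\|\phi_j\|^2\ge c_1e^{-j},\qquad \cE(\phi_j)\le C_1e^{-j}\Lambda(z_j).
\]
The positive constants $c_1,C_1$ do not depend on $j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
{\it Step 1. Upper bound.} Let $v(t)=\|u_t\|^2$. Since $0\le u_t\le1$, Lemma \ref{lem:key}(i) gives
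\[
v(t)\le CT_j\cE(u_t)+e^{-j-1},\qquad j\ge1 .
\]
As long as $v\ge e^{-j}$, it follows that $v'=-2\cE(u_t)\le-cv/T_j$. So $v$ falls from $e^{-j+1}$ to $e^{-j}$ in time at most $CT_j$. Summing over $j$ yields
\begin{equation}\label{eq:Sbound}
S(t)\le e^{-k}\quad\text{for }t\ge C(T_1+\dots+T_k).
\end{equation}
Lemma \ref{lem:hit} transfers this bound to $d_x(t)$.

\medskip
{\it Step 2. Lower bound.} Fix $s$ with $\epsilon(s)\le c_1/4$, and choose $j\le k$ with $\Lambda(z_j)=1/T_k$. Suppose that $T_k$ exceeds a sufficiently large constant $T^*$. Then $j$ is large, $\phi_j$ exists and belongs to $\cF_x$, and $C_1s/T_k\le c_1/4$. Positivity of $P^t_*$ and the spectral theorem give
\[
\langle\phi_j,u_{t+s}\rangle\ge\langle\phi_j,P_*^{t+s}\phi_j\rangle\ge\|\phi_j\|^2-(t+s)\cE(\phi_j).
\]
Since $\pi(\phi_j)\le e^{-j}$, Lemma \ref{lem:hit} implies $d_x(t)\ge e^{-j}(c_1/2-C_1t/T_k)$. This proves the claim when $T_k>T^*$. Finally, $d_x(t)\to1$ as $t\downarrow0$, because $X$ is right-continuous and $\pi$ has no atoms. So the case $T_k\le T^*$ is covered by decreasing $c$.
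\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
{\it Step 1. Two adjacent cells.} Let $j$ be large, let $J=J_{j-1}\cup J_j$, and let $I$ be optimal in \eqref{eq:Lambda} at $z_j$. By \eqref{eq:range} and Lemma \ref{lem:poisson}(ii), $H_n(z)\ge c\Lambda(z_j)$ for $n\in I$ and $z\in J$. The first inequality in \eqref{eq:avg} gives
\[
\int_{\NN\times J}(f-f_I)^2d\pi\le\frac{C\cE_J(f)}{\Lambda(z_j)} .
\]
By Cauchy--Schwarz, \eqref{eq:cells} and the second inequality in \eqref{eq:avg},
\[
\int_J\big(f_I-f_I(z_j)\big)^2d\omega\le C|J|^2\int_J(f_I')^2d\omega
\le\frac{C\cE_J(f)}{Q(z_j)e^{-z_j}\beta(I)}\le\frac{C\cE_J(f)}{\Lambda(z_j)} .
\]
Thus, with the constant $\alpha_j=f_I(z_j)$,
\begin{equation}\label{eq:local}
\eta_j^2:=\int_{\NN\times J}(f-\alpha_j)^2d\pi\le\frac{C\cE_J(f)}{\Lambda(z_j)} .
\end{equation}

\medskip
{\it Step 2. The initial cells.} Write $x=(n_x,z_x)$. Fix $j_0$ such that \eqref{eq:local} holds for $j>j_0$ and $R:=z_{j_0+1}>z_x$. The first inequality of Lemma \ref{lem:poisson}(iii), together with $p_0(z)=e^{-z}$, gives
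\[
\sum_np_n(z)(f_n(z)-f_0(z))^2\le(1+e^z)D_z(f(\cdot,z)).
\]
The oscillations of $f_0$ and $f_{n_x}$ on $[0,R]$ are at most $C\cE(f)^{1/2}$. Hence
\[
\int_{\{z<R\}}(f-f_0(0))^2d\pi\le C\cE(f),\qquad \sup_{[0,R]}f_{n_x}^2\le C\cE(f),
\]
where the second bound uses $f(x)=0$. Restricting the first integral to level $n_x$ shows that $f_0(0)^2\le C\cE(f)$. Therefore $\int_{\{z<R\}}f^2d\pi\le C\cE(f)$.

\medskip
{\it Step 3. Proof of {\rm(i)}.} Let $F_j$ be the $L^2(\pi)$ norm of $f$ restricted to $\NN\times J_j$. The triangle inequality gives
\[
F_j\le\eta_j+|\alpha_j|\,\omega(J_j)^{1/2},\qquad |\alpha_j|\,\omega(J_{j-1})^{1/2}\le F_{j-1}+\eta_j .
\]
Since $\omega(J_j)=e^{-1}\omega(J_{j-1})$, we get $F_j\le e^{-1/2}F_{j-1}+2\eta_j$ for $j>j_0$. By Minkowski's inequality,
\[
(1-e^{-1/2})\Big(\sum_{j_0<j\le k}F_j^2\Big)^{1/2}\le F_{j_0}+2\Big(\sum_{j_0<j\le k}\eta_j^2\Big)^{1/2}.
\]
Now (i) follows from \eqref{eq:local} and Step 2, because $T_k\ge T_1>0$.

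\medskip
{\it Step 4. Proof of {\rm(ii)}.} Put $h=2\Lambda(z_j)$ and $I=\{n:H_n(z_j)\ge h\}$. Then $I\subset[0,3z_j)$ by \eqref{eq:range}. Since $h>\Lambda(z_j)$, definition \eqref{eq:Lambda} forces
\[
Q(z_j)e^{-z_j}\beta(I)\le\Lambda(z_j).
\]
Take $g$ from Lemma \ref{lem:poisson}(iv) at $z=z_j$; it vanishes outside $I$. Let $\psi$ be the symmetric tent function of height $1$ on $J_j$, and set $\phi_j(n,z)=g(n)\psi(z)$. By \eqref{eq:cells}, $(\psi')^2\le CQ(z_j)$. Lemma \ref{lem:poisson}(ii) now gives
\[
\cE(\phi_j)\le Ce^{-j}\big[D_{z_j}(g)+Q(z_j)e^{-z_j}\beta(I)\big]\le C_1e^{-j}\Lambda(z_j).
\]
By Chebyshev's inequality, $\sum_np_n(z_j)g(n)^2\ge3/4$. Together with \eqref{eq:cells} and Lemma \ref{lem:poisson}(ii), this gives $\|\phi_j\|^2\ge c_1e^{-j}$.
\end{proof}

\section{Exponential Convergence to Stationarity}\label{sec:exp}

As in \cite[Section 4]{PSS}, convergence is called {\it exponential} if there are $\varkappa>0$ and a finite function $C(x)$ such that $d_x(t)\le C(x)e^{-\varkappa t}$ for all $x\in\cX$ and $t>0$.

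\begin{theorem}\label{thm:exp}
Under Assumption \ref{as}, the following are equivalent:
\begin{itemize}
\item[(a)] convergence is exponential;
\item[(b)] there is $\varkappa>0$ such that $\varkappa\Var_\pi(f)\le\cE(f)$ for all $f\in\cF$;
\item[(c)] $\liminf_{z\to\infty}\Lambda(z)>0$;
\item[(d)] there is $K$ such that, for all large $m$, some $n\in[m,m+K\sqrt m]$ satisfies $\beta_n\ge e^m$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1. {\rm(a)} $\Leftrightarrow$ {\rm(b)}.} This equivalence is well known for reversible processes (cf.\ \cite{RR}), and we include the argument. Assume (b) and let $0\le\phi\le1$. For $t\ge1$, the spectral theorem shows that $f=P^t\phi-\pi(\phi)$ satisfies $\cE(f)+\|f\|^2\le Ce^{-2\varkappa t}$. The pointwise bound in Lemma \ref{lem:form} then gives (a).

Assume (a). The closed sets
\[
\cX_M=\{x:d_x(t)\le Me^{-\varkappa t}\text{ for all }t>0\}
\]
increase to $\cX$ as $M\to\infty$. If $f$ is bounded and vanishes outside some $\cX_M$, then $\langle f,P^tf\rangle-\pi(f)^2=O(e^{-\varkappa t})$. So the spectral measure of $f$ has no mass in $(0,\varkappa)$. Such functions are dense in $L^2(\pi)$, and $\cE$ vanishes only on constants. This proves (b).

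\medskip
{\it Step 2. {\rm(b)} $\Leftrightarrow$ {\rm(c)}.} Under (c), the sequence $T_k$ is bounded. Apply Lemma \ref{lem:key}(i) to $f-f(x)$ and let $k\to\infty$ to obtain (b). Under (b), Lemma \ref{lem:key}(ii) shows that each large $j$ satisfies
\[
\Lambda(z_j)>h_0/2\qquad\text{or}\qquad\varkappa(c_1e^{-j}-e^{-2j})\le C_1e^{-j}\Lambda(z_j).
\]
Hence $\liminf_j\Lambda(z_j)>0$. The cells have bounded length, so (c) follows from \eqref{eq:slow}.

\medskip
{\it Step 3. {\rm(d)} $\Rightarrow$ {\rm(c)}.} For large $z$, apply (d) with $m=\lceil z\rceil$. The resulting level $n$ has $e^{-z}\beta_n\ge1$ and $|n-z|\le(K+1)\sqrt z$. Taking $I=\{n\}$ and using Lemma \ref{lem:poisson}(i) gives $\Lambda(z)\ge\min\{c_{K+1},1\}$.

\medskip
{\it Step 4. {\rm(c)} $\Rightarrow$ {\rm(d)}.} By Lemma \ref{lem:poisson}(i), there is $K\ge1$ such that for large $z$ an optimal set in \eqref{eq:Lambda} lies in $[z-K\sqrt z,z+K\sqrt z]$. Since $Q(z)=O(z^2)$, this set contains a level $n$ with
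\[
\beta_n\ge\frac{ce^z}{Q(z)(2K\sqrt z+1)}\ge e^{z-\sqrt z}.
\]
Choose $z=m+2K\sqrt m$. For large $m$ we have $\sqrt z\le2\sqrt m$. Therefore $m\le n\le m+4K\sqrt m$ and $\beta_n\ge e^m$.
\end{proof}

\begin{example}
For nondecreasing coefficients, condition (d) is equivalent to $\log\beta_n\ge n-O(\sqrt n)$. So $\beta_n=b^n$ gives exponential convergence exactly when $b\ge e$. For $\beta_n=\exp(n-n^\gamma)$, $0<\gamma<1$, convergence is exponential exactly when $\gamma\le1/2$.
\end{example}

\begin{example}
A sparse set of fast levels can be enough. If $\beta_n=e^n$ at the perfect squares, convergence is exponential however small the other coefficients are. If $\beta_n=1$ except at the perfect cubes, convergence is not exponential however large the coefficients at the cubes are.
\end{example}

\section{Polynomial Convergence to Stationarity}\label{sec:poly}

In the two theorems of this section the environment is an RBM: $U(z)=\theta z$ with $\theta>1$. We write $a=\theta-1$. Then $\omega(dz)=ae^{-az}dz$, $z_j=j/a$, and $Q$ is constant.

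\subsection{Geometric coefficients}
Let $z$ be large and let $\ell\ge z$ be an integer. Every set $I$ either lies in $[0,\ell]$ or contains a level above $\ell$. So Lemma \ref{lem:poisson}(i) gives, for any $U$,
\begin{equation}\label{eq:cut}
\min\{H_\ell(z),\,Q(z)e^{-z}\beta_\ell\}\le\Lambda(z)\le\max\{zp_\ell(z),\,Q(z)e^{-z}B(\ell)\}.
\end{equation}

\begin{theorem}\label{thm:geom}
Let $U(z)=\theta z$ with $\theta>1$, and let $\beta_n=b^n$ with $1<b<e$. Put $\delta=1-(e/b)\log b\in(0,1)$. Then for every $x\in\cX$,
\[
d_x(t)\asymp\big[t(\log t)^{(\log b)/2}\big]^{-(\theta-1)/\delta}\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
Take $\ell=\lfloor ez/b+\frac12\log z\rfloor$ and put $\Delta=\ell-ez/b$. By Stirling's formula,
\[
zr_\ell(z)\asymp\sqrt z\,(ez/\ell)^\ell=\sqrt z\,b^\ell(1-\Delta/\ell)^\ell\asymp\sqrt z\,b^\ell e^{-\Delta}\asymp b^\ell .
\]
Since $b<e$, we have $\ell-z\asymp z$. Since $b>1$, we have $B(\ell)\asymp b^\ell$. So all four quantities in \eqref{eq:cut} have the same order, and
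\begin{equation}\label{eq:Lgeom}
\Lambda(z)\asymp e^{-z}b^\ell\asymp e^{-\delta z}z^{(\log b)/2}.
\end{equation}
Consequently
\[
T_1+\dots+T_k\asymp T_k\asymp e^{\delta k/a}k^{-(\log b)/2}.
\]
Take $c,C$ from Theorem \ref{thm:general}. Given a large $t$, let $k$ be the largest integer with $C(T_1+\dots+T_k)\le t$. Then $t\asymp T_k$, and $t\le cT_{k+k_0}$ for some $k_0$ independent of $t$. The theorem gives $d_x(t)\asymp e^{-k}$. Finally, $t\asymp T_k$ implies $e^{\delta k/a}\asymp t(\log t)^{(\log b)/2}$.
\end{proof}

\subsection{Regularly varying coefficients}
Recall that $B$ is regularly varying with index $\rho\ge0$ if $B(\lambda v)/B(v)\to\lambda^\rho$ as $v\to\infty$, for each $\lambda>0$. This includes all summable sequences $(\beta_n)$ and all powers $\beta_n=(n+1)^\gamma$.

\begin{theorem}\label{thm:exact}
Let $U(z)=\theta z$ with $\theta>1$, and let $(\beta_n)$ be a positive sequence whose partial sums $B$ are regularly varying. Then for every $x\in\cX$,
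\[
d_x(t)\sim\frac{1}{\Gamma(\theta)}\big[t\,B(e\log t)\big]^{1-\theta}\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
Put $y=y(t)=\log(tB(e\log t))$. Then $y\sim\log t$ and $B(ey)\sim e^y/t$. We must show that $e^{ay}d_x(t)\to1/\Gamma(\theta)$. The idea is that, near $z=y$, the function $u_{st}$ forgets the queue length and converges to the survival probability of a one-dimensional diffusion. Below, $s,L>0$ are fixed and $t\to\infty$.

Let $\rho$ be the index of $B$, and put $n_0=\lceil\rho\rceil$. Then
\begin{equation}\label{eq:n0}
B(v)=o(v^{n_0+1/2}),\qquad \sum_{n<n_0}\beta_n=o(B(v))\qquad\text{as }v\to\infty .
\end{equation}
Indeed, $B(v)=v^{\rho+o(1)}$, and either $n_0=0$ or $B$ is unbounded.

\medskip
{\it Step 1. Localization.} For $n_0\le n\le z$ we have $H_n(z)\ge\sqrt z\,e^{-z}r_{n_0}(z)$. Using these levels in \eqref{eq:Lambda}, together with \eqref{eq:n0}, gives $\Lambda(z)\ge ce^{-z}B(ez)$ for large $z$. The ratios of consecutive terms of $e^{z_j}/B(ez_j)$ tend to $e^{1/a}>1$. Hence
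\[
T_1+\dots+T_k\le Ce^{z_k}/B(ez_k).
\]
If $z_k\le y-L<z_{k+1}$, the right-hand side is at most $Ce^{-L}t$ for large $t$, with $C$ independent of $L$. Choose $L$ large in terms of $s$. Then \eqref{eq:Sbound} and \eqref{eq:killed} give, for large $t$,
\begin{equation}\label{eq:apriori}
\|u_{st}\|^2\le C_se^{-ay},\qquad t\,\cE(u_{st})\le C_se^{-ay}.
\end{equation}
Now let $L$ be arbitrary. Use Lemma \ref{lem:key}(i) on $\{z<y-L\}$ and the bound $u_{st}\le1$ on $\{z>y+L\}$. This yields
\begin{equation}\label{eq:tight}
\limsup_{t\to\infty}\ e^{ay}\int_{\{|z-y|>L\}}u_{st}^2\,d\pi\le C_se^{-L}+e^{-aL}.
\end{equation}

\medskip
{\it Step 2. Averaging over the levels.} Put
\[
I=\{n:n_0\le n\le ey-\sqrt y\},\qquad \ell=\lfloor ey+\sqrt y\rfloor,\qquad G_t(s,\zeta)=(u_{st})_I(y+\zeta),
\]
with $G_t=0$ for $\zeta<-y$. The function $G_t$ takes values in $[0,1]$ and is nonincreasing in $s$. By regular variation and \eqref{eq:n0},
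\begin{equation}\label{eq:weights}
\beta(I)\sim B(\ell)\sim e^y/t .
\end{equation}
Stirling's formula gives, uniformly in $|z-y|\le L$,
\begin{equation}\label{eq:stirling}
\log r_{\max I}(z)\sim\sqrt y,\qquad \log r_\ell(z)\sim-\sqrt y .
\end{equation}
The sequence $r_n(z)$ is unimodal in $n$, so for large $t$ its minimum over $I$ is $r_{n_0}(z)$. Therefore
\[
t\min_{n\in I}H_n(z)\ge cy^{n_0+1/2}/B(ey)\to\infty .
\]
Combining this with \eqref{eq:avg}, \eqref{eq:apriori} and \eqref{eq:weights}, we obtain
\begin{equation}\label{eq:compact}
e^{ay}\int_{\{|z-y|\le L\}}\big(u_{st}(n,z)-G_t(s,z-y)\big)^2d\pi\to0,\qquad
\int_{-L}^L(\partial_\zeta G_t(s,\zeta))^2d\zeta\le C_{s,L}.
\end{equation}

\medskip
{\it Step 3. The limiting equation.} On $\RR$ define
\[
\varpi(d\zeta)=ae^{-a\zeta}d\zeta,\qquad \cG\psi=e^{-\zeta}(\psi''-\theta\psi').
\]
The operator $\cG$ is symmetric with respect to $\varpi$. Given $\psi\in C_c^\infty(\RR)$, let $\phi(n,z)=\mathbf 1_{\{n\le\ell\}}\psi(z-y)$. For large $t$ this function belongs to $\cF_x$.

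In the queueing part of $\cE(u_{rt},\phi)$, only the edge $(\ell,\ell+1)$ contributes. By \eqref{eq:stirling}, its contribution is $O(ye^{-\sqrt y/2}e^{-\theta y})$. This is $o(e^{-ay}/t)$, because $te^{-y}\le1/\beta_0$. In the diffusion part we integrate by parts. Using \eqref{eq:weights} and $0\le u_{rt}\le1$, we get, uniformly in $r>0$,
\begin{align*}
-te^{ay}\cE(u_{rt},\phi)
&=te^{-y}\int\sum_{n\le\ell}\beta_nu_{rt}(n,y+\zeta)\,\cG\psi(\zeta)\,\varpi(d\zeta)+o(1)\\
&=\int G_t(r,\cdot)\,\cG\psi\,d\varpi+o(1).
\end{align*}
Integrate over $0<r<s$ and apply \eqref{eq:killed}. The left-hand side becomes $e^{ay}\langle u_{st}-1,\phi\rangle$. Also $\sum_{n\le\ell}p_n(z)\to1$ uniformly in $|z-y|\le L$. So \eqref{eq:compact} gives
\begin{equation}\label{eq:weak}
\int(G_t(s,\cdot)-1)\psi\,d\varpi=\int_0^s\!\!\int G_t(r,\cdot)\,\cG\psi\,d\varpi\,dr+o(1).
\end{equation}

From any sequence $t\to\infty$, extract a subsequence along which $G_t$ converges weak-$*$ in $L^\infty((0,\infty)\times\RR)$. The right-hand side of \eqref{eq:weak} then converges for every $s$ and $\psi$, and so does the left-hand side. By the derivative bound in \eqref{eq:compact}, for every $s>0$ the functions $G_t(s,\cdot)$ converge locally uniformly to a continuous function $G(s,\cdot)$.

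The limit satisfies \eqref{eq:weak} without the error term. Thus it is weakly continuous in $s$ and solves $\partial_sG=\cG G$ in the sense of distributions. By interior parabolic regularity, $G$ is smooth on $(0,\infty)\times\RR$. It is nonincreasing in $s$, and \eqref{eq:weak} shows that $G(s,\cdot)\uparrow1$ almost everywhere as $s\downarrow0$. By \eqref{eq:apriori} and \eqref{eq:compact}, $\int G(s,\cdot)^2d\varpi<\infty$ for every $s>0$.

\medskip
{\it Step 4. Identification of the limit.} Let $Y$ be the diffusion with generator $\cG$ started at $\zeta$. It is a time change of $\zeta+\sqrt2W(v)-\theta v$, where $W$ is a standard Brownian motion. It tends to $-\infty$ at its lifetime
\[
\sigma=e^\zeta\int_0^\infty e^{\sqrt2W(v)-\theta v}dv .
\]
Dufresne's identity \cite{Duf} states that this integral has the law of $1/\xi$, where $\xi$ has density $v^{\theta-1}e^{-v}/\Gamma(\theta)$.

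Fix $r>0$. Since $G(r,\cdot)\in L^2(\varpi)$ and $\varpi$ has infinite mass near $-\infty$, there are points $\zeta_i\downarrow-\infty$ with $G(r,\zeta_i)\to0$. Let $\sigma_i$ be the time at which $Y$ hits $\zeta_i$. By It\^o's formula, $G(r+s-v,Y(v))$ is a bounded martingale up to time $s\wedge\sigma_i$. As $G$ is nonincreasing in its first argument,
\[
0\le G(r+s,\zeta)-\EE\big[G(r,Y(s));\,s<\sigma_i\big]\le G(r,\zeta_i).
\]
Let $i\to\infty$ and then $r\downarrow0$. The law of $Y(s)$ on $\{s<\sigma\}$ is absolutely continuous, so
\[
G(s,\zeta)=\PP(\sigma>s)=\PP(s\xi<e^\zeta).
\]
In particular, the limit does not depend on the subsequence.

Let $\xi'$ be an independent copy of $\xi$. Since $\varpi((\log v,\infty))=v^{-a}$ and $a=\theta-1$,
\begin{align*}
\int G(s,\cdot)\,d\varpi&=s^{-a}\,\EE[\xi^{-a}]=\frac{s^{-a}}{\Gamma(\theta)},\\
\int G(s,\cdot)^2d\varpi&=s^{-a}\,\EE[(\xi\vee\xi')^{-a}]
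=\frac{2s^{-a}}{\Gamma(\theta)}\int_0^\infty e^{-v}\PP(\xi<v)\,dv=\frac{(2s)^{-a}}{\Gamma(\theta)} .
\end{align*}

\medskip
{\it Step 5. Conclusion.} By Lemma \ref{lem:hit}, \eqref{eq:tight} and \eqref{eq:compact},
\[
e^{ay}d_x(t)\le e^{ay}\|u_{t/2}\|^2\longrightarrow\int G(1/2,\cdot)^2d\varpi=\frac1{\Gamma(\theta)} .
\]
For the lower bound, fix $\eta>0$ and apply Lemma \ref{lem:hit} with $s=\eta t$ and $\phi=\mathbf 1_{\{|z-y|\le L\}}$. The quantity $e^{ay}\pi(\phi)$ is bounded and $\epsilon(\eta t)\to0$. Hence
\[
\liminf_{t\to\infty}e^{ay}d_x(t)\ge\int_{-L}^LG(1+\eta,\cdot)\,d\varpi .
\]
The right-hand side tends to $1/\Gamma(\theta)$ as $L\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Examples}

\begin{example}
Take the RBM with $\beta_n\equiv1$, as in \cite[Example 3.1]{PSS}. Theorem \ref{thm:exact} gives
\[
d_x(t)\sim(e\,t\log t)^{1-\theta}/\Gamma(\theta).
\]
The slowdown can also be seen in the queue length alone, although its stationary law is geometric with ratio $1/\theta$. By the spectral theorem and Cauchy--Schwarz,
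\[
\int_0^\infty\Cov_\pi(N(0),N(t))\,dt\ge\frac{\Cov_\pi(N,\phi_j)^2}{\cE(\phi_j)} .
\]
The construction of $\phi_j$ gives $\Cov_\pi(N,\phi_j)\ge cz_je^{-j}$ for large $j$, and \eqref{eq:range} gives $\Lambda(z)\le Cze^{-z}$. So the right-hand side is at least $cz_je^{(2-\theta)z_j}$. For $1<\theta\le2$ the integral is therefore infinite: the queue length is long-range dependent.
\end{example}

\begin{example}
Take the reflected Ornstein--Uhlenbeck arrival rate of \cite[Example 3.4]{PSS}, that is, $U(z)=\kappa z^2/2$ with $\kappa>0$. Let $\beta_n=b^n$ with $0<b<e$. Put $\delta=1$ for $b\le1$, and $\delta=1-(e/b)\log b$ otherwise. Replacing a constant $Q$ by $1+\kappa^2z^2$ changes $\Lambda$ by at most a polynomial factor. So \eqref{eq:range} and \eqref{eq:Lgeom} give $-\log\Lambda(z)\sim\delta z$. Since $z_k\sim\sqrt{2k/\kappa}$, both $\log T_k$ and $\log(T_1+\dots+T_k)$ are asymptotic to $\delta\sqrt{2k/\kappa}$. Theorem \ref{thm:general} yields the lognormal rate
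\[
-\log d_x(t)\sim\frac{\kappa}{2\delta^2}(\log t)^2 .
\]
\end{example}

\begin{example}
To look just below the threshold, take the RBM with $\beta_n=\exp(n-n^\gamma)$, $1/2<\gamma<1$. For $0<\eta<1$ let $\ell_\pm=\lfloor z+(1\pm\eta)z^\gamma\rfloor$. Then
\[
\log p_{\ell_\pm}(z)\sim-\tfrac12(1\pm\eta)^2z^{2\gamma-1},\qquad \log(e^{-z}\beta_{\ell_\pm})\sim\pm\eta z^\gamma .
\]
Use $\ell_+$ on the left of \eqref{eq:cut} and $\ell_-$ on the right, and let $\eta\downarrow0$. This gives $-\log\Lambda(z)\sim z^{2\gamma-1}/2$. By Theorem \ref{thm:general},
\[
-\log d_x(t)\sim(\theta-1)(2\log t)^{1/(2\gamma-1)} .
\]
\end{example}

\section{Appendix}

\subsection{Appendix A: Proofs of Lemmas \ref{lem:form} and \ref{lem:hit}}
We write $\cE_\alpha=\cE+\alpha\langle\cdot,\cdot\rangle$ for $\alpha>0$, and $A$ for the nonnegative self-adjoint operator of the form.

\begin{proof}[Proof of Lemma \ref{lem:form}]
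For fixed $n$ and $R>0$, the quantity $\cE_1(f)$ controls both $\int_0^R(f_n')^2dz$ and $\int_{R/2}^Rf_n^2dz$. Hence it controls the $H^1[0,R]$ norm of $f_n$. This gives the pointwise bound and, by Fatou's lemma, closedness. Normal contractions do not increase $\cE$, so $\cE$ is a Dirichlet form.

Bounded functions are dense in $\cF$. If $f\in\cF$ is bounded, then $f\mathbf 1_{\{n\le\ell\}}\to f$ in $\cF$ as $\ell\to\infty$. Indeed, the cut edge costs at most $\sup f^2\int zp_\ell(z)\omega(dz)$, and these integrals sum over $\ell$ to $\int z\,\omega(dz)<\infty$. A bounded function supported on finitely many levels is the limit of its products with smooth cutoffs $\chi(z/R)$. Since $\cF$ also contains all smooth functions of compact support, the form is regular.

By \cite[Theorem 7.2.1]{FOT}, a regular Dirichlet form is associated with a symmetric Hunt process. The pointwise bound shows that every point has positive capacity. So there are no exceptional initial states, and $P^t\phi$ is the continuous version of $e^{-tA}\phi$ \cite[Theorem 4.2.3]{FOT}. As $1\in\cF$ and $\cE(1)=0$, the process is non-explosive.

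The restriction of $\cE$ to functions supported on level $n$ is
\[
\Xi^{-1}\int_0^\infty\big[\beta_n(g')^2+(z+n)r_ng^2\big]e^{-U}dz\quad\text{in }L^2(\Xi^{-1}r_ne^{-U}dz).
\]
This is the form of the reflected diffusion $\mathcal A$, run at speed $\beta_n/r_n$ and killed at rate $z+n$ \cite[Sections 4.4, 6.1, 6.2]{FOT}. The jumping measure of $\cE$ identifies this killing with jumps to $(n+1,z)$ and $(n-1,z)$, at rates $z$ and $n$ \cite[Section 5.3]{FOT}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
By Lemma \ref{lem:form}, there is $g_\alpha\in\cF$ with $\cE_\alpha(g_\alpha,f)=f(x)$ for all $f\in\cF$. Taking $f=(\alpha+A)^{-1}\phi$ gives
\[
\int_0^\infty e^{-\alpha t}P^t\phi(x)\,dt=\langle g_\alpha,\phi\rangle .
\]
Let $\varsigma(d\lambda)$ be $(1+\lambda)^2$ times the spectral measure of $g_1$. Since $g_\alpha=(1+A)(\alpha+A)^{-1}g_1$, we have
\[
g_\alpha(x)=\cE_\alpha(g_\alpha)=\int(\alpha+\lambda)^{-1}\varsigma(d\lambda).
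\]
The kernel of $A$ consists of constants, so $\varsigma(\{0\})=\langle g_1,1\rangle^2=1$. Thus
\[
g_\alpha(x)=\int_0^\infty e^{-\alpha t}(1+q(t))\,dt,\qquad q(t)=\int_{(0,\infty)}e^{-\lambda t}\varsigma(d\lambda).
\]
The function $q$ is nonnegative, nonincreasing and integrable near $0$, and it tends to $0$ at infinity.

The $\cE_\alpha$-orthogonal projection of $f\in\cF$ onto the complement of $\cF_x$ is $f(x)\EE_\cdot[e^{-\alpha\tau}]$ \cite[Theorem 4.3.1]{FOT}. Since $g_\alpha$ is orthogonal to $\cF_x$, we get $g_\alpha=g_\alpha(x)\EE_\cdot[e^{-\alpha\tau}]$. Uniqueness of Laplace transforms now gives, for almost every $t$,
\begin{equation}\label{eq:renewal}
\pi(\phi)-P^t\phi(x)=\langle\phi,u_t\rangle-\EE_\pi\big[\phi(X(0))\,q(t-\tau);\,\tau<t\big].
\end{equation}
The right-hand side is at most $S(t)$. Both $S$ and the left-hand side are continuous for $t>0$. So $\pi(\phi)-P^t\phi(x)\le S(t)$ for all $t>0$, and taking the supremum over $\phi$ proves the upper bound.

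For the lower bound, average \eqref{eq:renewal} over $[t,t+s]$. The functions $d_x$, $u$ and $q$ are nonincreasing in time. This gives the claim with $\epsilon(s)=s^{-1}\int_0^sq(r)\,dr$.
\end{proof}

\subsection{Appendix B: Estimates for the Frozen Queue}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
We omit the argument $z$.

(i) If $|n-z|\le K\sqrt z$, Stirling's formula gives $p_n\asymp z^{-1/2}$, so $H_n\asymp1$. Let $|n-z|\ge\sqrt z$. There are at least $|n-z|/2$ integers between $(n+z)/2$ and $n$, and each has Poisson probability at least $p_n$. By Chebyshev's inequality their total probability is at most $4z/(n-z)^2$. Hence $H_n\le16z/(n-z)^2$.

For $n>\ell\ge z$ we have $H_n\le np_n=zp_{n-1}\le zp_\ell$. For $n\ge3z$ we have $H_n\le np_n\le e^{-z}n(e/3)^n$.

\medskip
(ii) This follows from $p_n(z')/p_n(z)=e^{z-z'}(z'/z)^n$.

\medskip
(iii) The first inequality is the classical Poincar\'e inequality for the Poisson law; see, e.g., \cite{Cha}. For the second, let $m=\lfloor z\rfloor$, and give the edge $(n,n+1)$ the resistance $\varrho_n=1/(zp_n)$. Then $\varrho_{n+1}/\varrho_n=(n+1)/z$. By Cauchy--Schwarz,
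\[
(g(k)-g(m))^2\le R_kD_z(g),
\]
where $R_k$ is the total resistance between $m$ and $k$. There are at most $|k-z|+1$ edges on this path, and their resistances are nondecreasing towards $k$. So the half of the edges nearest to $k$ carries at least half of $R_k$.

If $k>m$, the largest resistance is $1/(kp_k)$. Moving away from $k$ within that half, the resistances decrease with ratio at most $2z/(z+k)$. If $k<m$, the largest resistance is $1/(zp_k)$, and the ratio is at most $(z+k)/(2z)$. Summing the geometric series, we find in both cases
\[
R_k\le\frac1{p_k}\min\Big\{\frac{|k-z|+1}z,\ \frac4{|k-z|}\Big\}\le\frac8{H_k}.
\]

The set $\{|n-z|\le2\sqrt z\}$ has probability at least $3/4$. By the Poincar\'e inequality, it contains a level $n$ with $(g(n)-\bar g)^2\le\frac43D_z(g)$. At this level $H_n\ge c$, so $(g(m)-\bar g)^2\le CD_z(g)$. Since $H_k\le C$, the claim follows.

\medskip
(iv) By (i), we can choose $h_0$ so that $H_n\ge h_0$ whenever $|n-z|\le3\sqrt z$. Let $k$ be the least integer above $z$ with $H_k<h$, and put $w=\lceil z/(k-z)\rceil\le\sqrt z$. Let $g$ fall linearly from $1$ at $k-w$ to $0$ at $k$, and vanish beyond $k$. For $k-w<n\le k$ we have $p_n\le(k/z)^{w-1}p_k\le ep_k$. The edge $(n-1,n)$ has weight $np_n$ in $D_z$. So these edges contribute at most
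\[
ekp_k/w\le2e(k-z)p_k\le2eh .
\]

Let $l$ be the greatest level below $z$ with $H_l<h$, if there is one, and put $w'=\lfloor z/(z-l)\rfloor\in[1,\sqrt z]$. Let $g$ vanish up to $l$ and rise linearly to $1$ at $l+w'$. Since $w'-1\le l/(z-l)$, we have $p_n\le(z/(l+1))^{w'-1}p_l\le ep_l$ for $l\le n<l+w'$. These edges contribute at most
\[
ezp_l/w'\le2e(z-l)p_l\le2eh .
\]
Set $g=1$ at all remaining levels. Both $k$ and $l$ are at distance more than $3\sqrt z$ from $z$, so $g$ has the required properties.
\end{proof}

\end{document}
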